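# On the Form of Identifying Formulas Under CSI and State Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-specific independencies (CSIs) and state constraints can make a causal effect identifiable, but the general calculi and graphical algorithms that exploit them are not known to be complete. These methods return rational formulas, which leaves open whether formulas of another kind are needed. We prove that rational formulas capture all smooth identification. For any causal graph, CSIs and state constraints, if confounding bias can be removed to every order near a single unconfounded distribution, then it can be removed exactly, by a rational formula valid for almost all models. This yields a sound and complete algorithm for smooth identifiability, which allows hidden contexts and hidden variables with known or unknown states. We further show that state constraints alone add no smooth formula to those of the do-calculus when hidden variables have no observed parents, and that neither qualification can be dropped. We finally give a randomized test, polynomial in the size of the joint table, for whether an effect is determined up to finitely many values in almost all models.

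## 1 Introduction

A causal effect describes what would happen to some outcomes if some treatments were imposed; e.g., how often patients would survive if all of them were operated on. Observational records usually confound this quantity with the reasons for which treatments were chosen. When our knowledge nevertheless forces a single value for the effect, the effect is called *identifiable*. In practice, one also wants a formula that computes this value.

The problem is solved when the knowledge is a causal graph. The do-calculus [Pearl, 2009], IDENTIFY [Tian and Pearl, 2003; Huang and Valtorta, 2006] and ID [Shpitser and Pearl, 2006] find a formula for every identifiable effect. It follows that the formula can always be taken to be *rational*, that is, a ratio of polynomials in observational probabilities.

Much less is known under additional constraints. Tikka et al. [2019] gave a sound calculus for context-specific independencies (CSIs) and left completeness open. Mokhtarian et al. [2022] gave a complete method for contexts that are observed roots. Other sound methods that use contexts appear in [Lee et al., 2024; Chen and Darwiche, 2025; Stoltenberg et al., 2026]. Our starting point is [Chen and Darwiche, 2026], which combines CSIs with *state constraints* and gives sound algorithms for the effect of a particular treatment on a particular outcome. That work leaves completeness under constraints open. It also shows that state constraints are useless by themselves in semi-Markovian graphs.

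Under such constraints, it is not even clear what a complete method should look for. Once the states of hidden variables are known, identification may involve solving polynomial equations [Kuroki and Pearl, 2014; Allman et al., 2015]. Quantifier elimination decides identifiability when all states are known [Geiger and Meek, 1999]. Computer algebra can search for rational formulas, as has been done for linear models [García-Puente et al., 2010; Hollering et al., 2026]. Neither tells us what is lost by insisting on rational formulas.

We show that nothing smooth is lost. For every graph and every set of CSIs and state constraints, exactly one of two things happens at an unconfounded distribution. Either the effect has a rational formula that is defined there, or there is a finite order to which no estimator can remove its bias, however many records it uses.

We start in Section 2 by defining smooth identifiability and comparing it with the usual notion. We then state the main theorem in Section 3. We follow in Section 4 by examining when state constraints yield new formulas on their own. We present a complete algorithm and a polynomial-time test in Section 5, and conclude in Section 6. Proofs are in Appendix B.

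## 2 Three Notions of Constrained Identifiability

All variables have finitely many states. Let $G$ be a causal graph (DAG) with observed variables $\mathbf V=\{V_1,\dots,V_n\}$, listed in topological order. The other variables are hidden and may have parents. A *model* assigns a conditional probability table (CPT) $\theta_V$ to each variable $V$. For disjoint $\mathbf X,\mathbf Y\subseteq\mathbf V$, we consider the state-based effect $\Pr_{\mathbf x}(\mathbf y)$. Variable-based effects are treated one pair $\mathbf x,\mathbf y$ at a time.

The constraints $\mathcal C$ are of two types.

- A *state constraint* lists the states of a variable, of which there are at least two.
- A *CSI* $(V\perp\!\!\!\perp P\mid\mathbf c)$ has a parent $P$ of $V$ and an instantiation $\mathbf c$ of some other parents, called its *context* [Boutilier et al., 1996]. It says that $\theta_V$ does not depend on $P$ whenever the parent states include $\mathbf c$.

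We assume that $\mathcal C$ lists the states of all observed variables and of all hidden variables that appear in contexts. A hidden variable whose states are not listed is called *free* and may have any number of states. All models are understood to satisfy $\mathcal C$.

**Definition 1** [Chen and Darwiche, 2025, 2026]. The effect is *identifiable* wrt $\langle G,\mathbf V,\mathcal C\rangle$ if it has the same value in any two models that induce the same positive $\Pr(\mathbf V)$. We write $\langle G,\mathbf V\rangle$ for the classical problem without constraints.

**Definition 2.** A *rational formula* for the effect is a ratio $p/q$ of polynomials such that
$$q(\Pr(\mathbf V))\cdot\Pr\nolimits_{\mathbf x}(\mathbf y)=p(\Pr(\mathbf V))$$
in every model, and $q(\Pr(\mathbf V))\neq0$ in some model.

Our third notion concerns only weakly confounded models. A *baseline* $\Theta^0$ gives each observed variable a positive CPT $\theta^0_V$ that satisfies the CSIs and ignores all hidden parents. It induces the distribution $\Pr^0=\prod_{V\in\mathbf V}\theta_V^0$. Uniform CPTs always form a baseline. The *deviation* $\epsilon$ of a model is the largest entry of $|\theta_V-\theta^0_V|$ over $V\in\mathbf V$. Small deviation places no restriction on hidden CPTs.

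**Definition 3.** The effect is *smoothly identifiable* at $\Theta^0$ if, for each choice of states for the free variables, there is a $C^\infty$ function $\varphi$ near $\Pr^0$ such that $\Pr_{\mathbf x}(\mathbf y)=\varphi(\Pr(\mathbf V))$ in all models of sufficiently small deviation.

The formulas of Tikka et al. [2019], Mokhtarian et al. [2022] and Chen and Darwiche [2026] divide only by probabilities that are positive at a baseline. Hence, every effect found by these methods satisfies all three definitions.

The following example has a smooth formula that none of these methods can find. Two doctors make binary recommendations $A$ and $B$ about a treatment $X$ with outcome $Y$. The first doctor follows one of two guidelines $C$. The graph has hidden roots $U_1,U_2,U_3$ and the following parents.

| Variable | $A$ | $B$ | $X$ | $Y$ |
|---|---|---|---|---|
| Parents | $C,U_1$ | $U_1,U_2$ | $A,B,U_3$ | $X,U_2,U_3$ |

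The treatment is randomized when the doctors disagree, which gives the CSIs $(X\perp\!\!\!\perp U_3\mid a_0b_1)$ and $(X\perp\!\!\!\perp U_3\mid a_1b_0)$. Let
$$f(c)=\Pr(a_1,b_0|c)\Pr(y|c,a_1,b_0,x)-\Pr(a_0,b_1|c)\Pr(y|c,a_0,b_1,x).$$
The effect in the whole population is then
$$\Pr\nolimits_x(y)=\frac{f(c_1)-f(c_0)}{\Pr(a_1|c_1)-\Pr(a_1|c_0)}.\tag{1}$$
This formula is smooth at any baseline where the guideline matters. The effect is nevertheless unidentifiable by Definition 1, because of the models in which the guideline does not matter; see Proposition 1 in Appendix B.4. Section 4 gives an example of the opposite kind, so Definitions 1 and 3 are incomparable.

## 3 From Smooth to Rational Formulas

An *estimator* is a function of a fixed number of independent records drawn from $\Pr(\mathbf V)$. Its *bias* is the difference between its expectation and $\Pr_{\mathbf x}(\mathbf y)$. The expectations of estimators are exactly the polynomials in $\Pr(\mathbf V)$. We can now state our main result.

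**Theorem 1.** *Let $G$ be any causal graph, $\mathcal C$ any CSIs and state constraints as above, and $\Theta^0$ any baseline. The following are equivalent.*

1. *For every $j$ and every choice of states for the free variables, some estimator has bias $O(\epsilon^j)$ over the models of deviation $\epsilon$.*
2. *$\Pr_{\mathbf x}(\mathbf y)$ is smoothly identifiable at $\Theta^0$.*
3. *$\Pr_{\mathbf x}(\mathbf y)$ has a rational formula $p/q$ with $q(\Pr^0)\ne0$.*

The first statement is local and approximate, and does not assume that the effect is determined by the data. The third is global and exact. For fixed hidden states, $q(\Pr(\mathbf V))$ is a nonzero polynomial in the parameters. The formula therefore computes the effect in almost every model, however strong the confounding. It also does so in *every* model whose observational distribution is close enough to $\Pr^0$.

The theorem fails for general polynomial models. If we observe $t+t^2$, then $t$ is a smooth function of the observation near $t=0$ but not a rational one. What excludes this in a causal graph is that the data about each variable are linear in its own CPT. Let $\eta_k=\theta_{V_k}-\theta^0_{V_k}$ and
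$$E_k(v_1,\dots,v_k)=\Pr(v_1,\dots,v_k)-\theta^0_{V_k}(v_k\mid v_1,\dots,v_{k-1})\Pr(v_1,\dots,v_{k-1}).\tag{2}$$
Then $E_k$ is linear in $\eta_k$ and does not involve $\eta_{k+1},\dots,\eta_n$, although it may depend on earlier and hidden CPTs in a complicated way. The proof shows, one variable at a time, that a linear dependence whose coefficients are power series in the data implies one whose coefficients are rational in the data.

Two consequences are worth noting. First, an effect that is smoothly identifiable at one baseline is so at almost every baseline, since $q(\Pr^0)$ is a nonzero polynomial in $\Theta^0$. Second, any effect whose identification requires taking roots fails to be smoothly identifiable at every baseline.

## 4 The Impact of State Constraints on Identifying Formulas

We next consider state constraints without CSIs. Chen and Darwiche [2026] showed that they do not affect identifiability when each hidden variable is a root with two children. For smooth identifiability, this holds much more widely.

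**Theorem 2.** *Suppose $\mathcal C$ contains only state constraints and no hidden variable has an observed parent. Then $\Pr_{\mathbf x}(\mathbf y)$ is smoothly identifiable at some baseline iff it is identifiable wrt $\langle G,\mathbf V\rangle$. If it is not, then at almost every baseline no estimator has bias $O(\epsilon^{n+1})$.*

The do-calculus is thus complete for smooth formulas in these graphs, even if all hidden variables are known to be binary and have many children. We next show that both qualifications are needed.

**Smoothness is needed.** Let $i$ range over $1,\dots,4$ cyclically, and let $U,U_i,U_i'$ be hidden roots.

| Variable | $Z_i$ | $X_i$ | $Y_i$ |
|---|---|---|---|
| Parents | $U_i,U_i'$ | $Z_{i-1},U_i$ | $X_i,U_i',U$ |

The effect of the four treatments on the four outcomes is unidentifiable without constraints. It becomes identifiable if $U$ is binary, since the fourth-order moment of the outcomes is then determined by lower-order ones; see Proposition 2. By Theorem 2, it has no smooth formula.

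**The condition on hidden variables is needed.** Let $U_1,\dots,U_5$ be hidden roots and let $H$ be hidden.

| Variable | $T$ | $A$ | $B$ | $Z$ | $H$ | $X_1$ | $X_2$ | $Y_1$ | $Y_2$ |
|---|---|---|---|---|---|---|---|---|---|
| Parents | $U_1,U_2,U_3$ | $U_2,U_4$ | $U_3,U_5$ | $T$ | $Z,U_5$ | $A,H$ | $B,U_4$ | $H$ | $X_1,X_2,U_1$ |

The effect $\Pr_{x_1x_2}(y_1,y_2)$ is again unidentifiable without constraints. If $A,Z,H$ are binary, it has a formula that divides only by positive probabilities; see Proposition 3. Here $Z$ and $Y_1$ act as proxies for $H$, in the spirit of [Kuroki and Pearl, 2014; Miao et al., 2018]. Unlike in those works, no rank condition is required.

## 5 Testing Smooth Identifiability Under CSI and State Constraints

We now turn Theorem 1 into an algorithm. We first remove the quantification over the states of free variables, then give a complete procedure, and finally give a faster test.

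### 5.1 Treating Free Variables

Let $\mathbf W$ be the variables whose states are listed, and let $N$ be the number of instantiations of $\mathbf W$. If all hidden variables are free, $N$ is the size of the table $\Pr(\mathbf V)$.

**Lemma 1.** *There are at most $N^3$ quantities, called coordinates, which are polynomials in the model parameters and have the following properties.*

1. *$\Pr(\mathbf V)$ and $\Pr_{\mathbf x}(\mathbf y)$ are polynomials in the coordinates. These polynomials do not depend on the states of free variables, and are computable in time polynomial in $N$ and the input size.*
2. *There is a computable $\kappa$ such that, when each free variable has at least $\kappa$ states, the coordinates of models with positive $\Pr(\mathbf V)$ fill an open set.*

Hence, a polynomial identity between the data and the effect that holds for $\kappa$ states holds for all choices of states. The coordinates adapt the connected-set parameters of Drton and Richardson [2008] to CSIs. The second property uses parity perturbations like those in [Shpitser and Pearl, 2006; Evans, 2018].

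### 5.2 A Complete Algorithm

CSIs and normalization are linear equations on each CPT. Let $h$ be linear coordinates for the hidden CPTs that solve these equations, and let $\eta=(\eta_1,\dots,\eta_n)$ be linear coordinates for the deviations of observed CPTs. The baseline is assumed to have rational entries.

> **Algorithm 1:** ID-SMOOTH$(G,\mathbf V,\mathcal C,\mathbf x,\mathbf y,\Theta^0)$
>
> 1. Give each free variable $\kappa$ states.
> 2. Expand $P=\Pr(\mathbf V)$ and $F=\Pr_{\mathbf x}(\mathbf y)$ as polynomials in $(h,\eta)$.
> 3. For $j=1,2,\dots$:
>    - If there are $p,q$ of degree at most $j$ with $q(P)F=p(P)$ and $q(\Pr^0)=1$, return $p/q$.
>    - If there is no $\varphi$ of degree below $j$ such that every monomial of $F-\varphi(P)$ has degree at least $j$ in $\eta$, return FAIL.

Both tests are systems of linear equations in the unknown coefficients. Theorem 1 guarantees that one of them eventually applies.

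**Theorem 3.** *Algorithm 1 terminates. It returns a rational formula iff $\Pr_{\mathbf x}(\mathbf y)$ is smoothly identifiable at $\Theta^0$. If it returns FAIL in round $j$, then no estimator has bias $O(\epsilon^j)$ once free variables have $\kappa$ states.*

With the uniform baseline, Algorithm 1 finds every effect found by the three methods discussed after Definition 3. The same holds for any future calculus whose formulas are smooth on positive distributions.

### 5.3 A Polynomial-Time Test

We have no useful bound on the number of rounds in Algorithm 1, so we supplement it with a faster test. Call the effect *finitely identifiable* if it is a root of a polynomial whose coefficients are polynomials in $\Pr(\mathbf V)$, the leading one being nonzero in some model. The data then leave finitely many values for the effect in almost every model with enough hidden states.

Let $r$ be the generic rank of the Jacobian of $\Pr(\mathbf V)$ with respect to the coordinates of Lemma 1. Each coordinate concerns a subset of $\mathbf W$. Let *block* $k$ consist of those whose topologically last variable is $V_k$. Let $r_k$ be the generic rank of the Jacobian of $\Pr(V_1,\dots,V_k)$ with respect to block $k$.

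**Theorem 4.** *A randomized algorithm, with time polynomial in $N$ and the input size and with error probability at most $2^{-N}$, decides whether $\Pr_{\mathbf x}(\mathbf y)$ is finitely identifiable.*

1. *If it is not, the effect is unidentifiable wrt $\langle G,\mathbf V,\mathcal C\rangle$ and has no rational formula.*
2. *If it is and $r=\sum_k r_k$, the algorithm also returns a rational formula, as an arithmetic circuit of polynomial size.*

Jacobian rank tests are standard for networks with known states [Geiger et al., 1996]. Lemma 1 makes them applicable, in polynomial time, to free variables under arbitrary CSIs.

## 6 Conclusion

We showed that, under CSIs and state constraints, removing confounding bias to every order near one unconfounded distribution is equivalent to having an exact rational formula that is defined there. This led to a complete algorithm for smooth identifiability. We also showed that state constraints alone give no new smooth formulas unless a hidden variable has an observed parent, in which case they can.

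Our completeness results concern smooth and finite identifiability for given observed states. They do not decide identifiability in the sense of Definition 1: an identifiable effect may have no smooth formula, and a returned formula may be undefined on a set of measure zero.

## A Background on Algebra and C-components

We use three groups of known facts.

**(A1) Linear disjointness** [Lang, 2002, Ch. VIII, §3]. Two fields $L,M$ containing $K$, inside a common field, are *linearly disjoint over $K$* if elements of $L$ that are linearly independent over $K$ remain so over $M$. By clearing denominators, it suffices to test this on subrings whose fraction fields are $L$ and $M$. If $L,M$ are linearly disjoint over $K$ and $K\subseteq K'\subseteq L$, then $L$ and the compositum $MK'$ are linearly disjoint over $K'$.

**(A2) Completion** [Matsumura, 1986, §§7–8]. Let $I$ be an ideal of polynomials in $\mathbb R[e]$ that vanish at the origin. Put $A=\mathbb R[e]/I$ and $\hat A=\mathbb R[[e]]/I\,\mathbb R[[e]]$. Then $\hat A$ is flat over $A$. Hence, every solution in $\hat A$ of a homogeneous linear system with coefficients in $A$ is an $\hat A$-linear combination of solutions in $A$. Moreover, every ideal of $\mathbb R[[e]]$ is closed in the $(e)$-adic topology.

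**(A3) C-components** [Tian and Pearl, 2003; Huang and Valtorta, 2006; Shpitser and Pearl, 2006]. Two observed variables are *linked* if some hidden variable reaches both along directed paths with hidden intermediate nodes. The *c-components* of $\mathbf S\subseteq\mathbf V$ are its connected components under links. In this paragraph, a child may also be reached through hidden intermediate nodes.

Let $Q[\mathbf S]$ be the distribution of $\mathbf S$ when all other observed variables are intervened on. If $Q[\mathbf S]$ is identifiable, so is $Q[\mathbf S']$, where $\mathbf S'$ is a c-component of $\mathbf S$ or results from deleting a variable with no child in $\mathbf S$.

Let $\mathbf D$ be the observed ancestors of $\mathbf Y$, including $\mathbf Y$, after $\mathbf X$ is removed. A *hedge* is a c-component $\mathbf T$ of $\mathbf D$ together with a connected set $\mathbf S\supsetneq\mathbf T$ such that every variable of $\mathbf S\setminus\mathbf T$ has a child in $\mathbf S$. The effect is identifiable wrt $\langle G,\mathbf V\rangle$ iff there is no hedge, in which case IDENTIFY returns a formula whose denominators are positive probabilities. State-based and variable-based identifiability coincide here [Chen and Darwiche, 2026, Proposition 1].

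## B Statements and Proofs

We begin with Lemma 1 and the main theorem. We then treat state constraints and the algorithms, and end with the separation results. Throughout, $F=\Pr_{\mathbf x}(\mathbf y)$ and $[\cdot]$ denotes an indicator.

### B.1 Rationality Proofs

**Proof of Lemma 1.** For any variable $V$, partition the instantiations $\mathbf w$ of $\mathbf W$ into the *classes* generated by two moves:

- change the state of a variable that is not a parent of $V$;
- change the state of a parent $P$ when $\mathbf w$ contains the context of a CSI $(V\perp\!\!\!\perp P\mid\mathbf c)$.

A free parent $H$ of $V$ is *live* in a class unless some member of the class contains the context of a CSI $(V\perp\!\!\!\perp H\mid\mathbf c)$. Then $\theta_V$ satisfies the CSIs iff it depends on its parents only through the class and the states of live parents.

The *mechanism* $m_V(\mathbf w)$ consists of $V$, its class at $\mathbf w$ and, recursively, the mechanisms of its live parents at $\mathbf w$. The free variables occurring in it are its *sources*. Two mechanisms are adjacent if they share a source.

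A *term* $(M,a)$ is a set $M=\{m_V(\mathbf w):V\in\mathbf S\}$, for some $\mathbf w$ and $\mathbf S\subseteq\mathbf W$, with a state $a_m$ of the variable of each $m\in M$. Let $Q(M,a)$ be the probability of obtaining these states when every variable reads its parents in $\mathbf W$ from $\mathbf w$. This value depends on $\mathbf w$ only through $M$. It factors over the connected components of $M$, and summing it over $a_m$ deletes $m$.

The coordinates are the values of the nonempty connected terms in which no variable has its first state. There are at most $N\cdot2^{|\mathbf W|}\cdot N\le N^3$ of them.

*Property 1.* Each $\Pr(\mathbf w)$ is the value of a term, and so is each $\Pr_{\mathbf x}(\mathbf w)$ with $\mathbf w\supseteq\mathbf x$. Replace the indicator of each first state by one minus the indicators of the other states, and factor over components. This writes the value as a signed sum of at most $N$ products of coordinates. Classes and mechanisms can be computed by graph search on the $N$ instantiations.

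*Property 2.* For each coordinate $\alpha=(M_\alpha,a_\alpha)$, choose a spanning tree of $M_\alpha$. Give each tree edge an independent uniform sign, drawn by a source common to its endpoints. Let $\xi_{\alpha,m}$ be the product of the signs on the tree edges at $m$. For $M'\subseteq M_\alpha$,
$$\mathbb E\prod_{m\in M'}\xi_{\alpha,m}=[M'=\emptyset\text{ or }M'=M_\alpha].\tag{3}$$

Let the state of each free variable record its class, the signs it draws, and the states of its live parents. This takes a computable number $\kappa$ of states. Any further states can be given probability zero and treated by children as copies of an old state.

Each $V\in\mathbf W$ can now determine its mechanism $m$ and see the signs of its sources. Let it take state $v$ with probability
$$\frac1{|V|}+\sum_{\alpha:\,m\in M_\alpha}c_{\alpha,m}\,\xi_{\alpha,m}\big([v=a_{\alpha,m}]-[v\text{ is first}]\big),$$
where $|V|$ is its number of states. For small $c_{\alpha,m}$, these CPTs are positive and satisfy the CSIs.

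Put $t_\alpha=\prod_m c_{\alpha,m}$, and expand the product of CPTs in a coordinate $Q(\beta)$. By (3), a summand survives only if each $\alpha$ is chosen by all of $M_\alpha$ or by none of it. If $M_\alpha=M_\beta$, the product of the differences of indicators equals $[\alpha=\beta]$. Therefore
$$Q(\beta)=t_\beta+\text{a polynomial in the }t_\alpha\text{ with }|M_\alpha|<|M_\beta|.$$
This triangular map has a polynomial inverse, and $(t_\alpha)$ ranges over a neighborhood of zero. The coordinates thus fill an open set. ∎

The next lemma is the core of Theorem 1.

**Lemma 2.** *Let $h,\eta_1,\dots,\eta_n$ be finite tuples of indeterminates. For each $k$, let $E_k$ be a finite tuple of real polynomials in $h,\eta_1,\dots,\eta_k$ that are homogeneous of degree one in $\eta_k$. Suppose a polynomial $F$ equals $\varphi(E_1,\dots,E_n)$ for a formal power series $\varphi$. Then $q(E)F=p(E)$ for some polynomials $p,q$ with $q(0)\ne0$.*

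*Proof.* We work in the fraction field of $\mathbb R[[h,\eta]]$. Let $e_k$ be a tuple of indeterminates, and let $\psi$ substitute $E_k$ for $e_k$, for all $k$. This is defined on power series because the $E_k$ have no constant term. Define
$$B_k=\mathbb R[h,\eta_1,\dots,\eta_k],\qquad A_k=\mathbb R[E_1,\dots,E_k],\qquad \hat A_k=\psi\big(\mathbb R[[e_1,\dots,e_k]]\big).$$
Let $L_k,K_k,\hat K_k$ be their respective fraction fields.

*Step 1: $L_k$ and $\hat K_k$ are linearly disjoint over $K_k$.*

For $k=0$ we have $\hat K_0=K_0=\mathbb R$. Assume the claim for $k-1$. The indeterminates $\eta_k$ occur in neither $L_{k-1}$ nor $\hat K_{k-1}$. Comparing coefficients of monomials in $\eta_k$ therefore shows that
$$L_k\text{ and }\hat K_{k-1}\text{ are linearly disjoint over }K_{k-1}.\tag{4}$$
By (A1), $L_k$ and $M=\hat K_{k-1}K_k$ are linearly disjoint over $K_k$.

Let $f_1,\dots,f_s\in B_k$ be linearly independent over $K_k$, and suppose $\sum_iw_if_i=0$ with $w_i\in\hat A_k$. We must show that every $w_i$ is zero.

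Let $f_{i,d}$ and $w_{i,d}$ be the parts of degree $d$ in $\eta_k$. The tuple $E_k$ has degree one in $\eta_k$, and the earlier tuples have degree zero. Hence $w_{i,d}$ is a homogeneous *polynomial* in $E_k$ with coefficients in $\hat A_{k-1}$, so $w_{i,d}\in M$.

Choose a basis $(g_l)$ of the $K_k$-span of the finitely many $f_{i,d}$, and write $f_{i,d}=\sum_l c_{l,i,d}\,g_l$. The part of degree $b$ in our relation is
$$\sum_l\Big(\sum_i\sum_{d+d'=b}c_{l,i,d}\,w_{i,d'}\Big)g_l=0.$$
The $g_l$ remain independent over $M$, so each expression in parentheses vanishes. With a new indeterminate $t$, put
$$C_{l,i}(t)=\sum_dc_{l,i,d}\,t^d,\qquad w_i(t)=\sum_dw_{i,d}\,t^d.$$
We have shown that $C(t)w(t)=0$ in $M[[t]]$.

Now $f_i=\sum_lC_{l,i}(1)g_l$ and the $f_i$ are independent over $K_k$. Thus $C(1)$ has rank $s$, and some $s\times s$ minor of $C(t)$ is a nonzero polynomial. Since $M[[t]]$ is a domain, $w(t)=0$. Hence every $w_i$ is zero.

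*Step 2: let $I_k$ be the kernel of $\psi$ on $\mathbb R[e_1,\dots,e_k]$. Then $I_k$ generates the kernel of $\psi$ on $\mathbb R[[e_1,\dots,e_k]]$.*

This is trivial for $k=0$. Assume it for $k-1$, so that (A2) applies to $A_{k-1}$ and $\hat A_{k-1}$.

Let $\psi(w)=0$. By considering degrees in $\eta_k$, each part of $w$ that is homogeneous in $e_k$ is also in the kernel. Since ideals are closed, we may assume that $w$ is such a part. It is then a finite sum $\sum_\alpha w_\alpha e_k^\alpha$ with $w_\alpha\in\mathbb R[[e_1,\dots,e_{k-1}]]$.

Write $E_k^\alpha=\sum_lc_{l,\alpha}g_l$, where the $g_l\in L_k$ are independent over $K_{k-1}$. Rescaling the $g_l$, we may assume $c_{l,\alpha}\in A_{k-1}$. By (4),
$$\sum_\alpha c_{l,\alpha}\,\psi(w_\alpha)=0\quad\text{for all }l.$$
By (A2), the vector $(\psi(w_\alpha))$ is an $\hat A_{k-1}$-combination of solutions $(\psi(z_\alpha))$ of this system, where the $z_\alpha$ are polynomials in $e_1,\dots,e_{k-1}$. Each such solution gives an element $\sum_\alpha z_\alpha e_k^\alpha$ of $I_k$.

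Subtract the corresponding combination from $w$. Every remaining coefficient is killed by $\psi$, so by induction it lies in the ideal generated by $I_{k-1}\subseteq I_k$. This proves Step 2.

*Step 3: conclusion.*

Since $F\in\hat A_n$, the elements $1,F$ of $B_n$ are dependent over $\hat K_n$. By Step 1 they are dependent over $K_n$. Thus $bF=a$ for some $a,b\in A_n$ with $b\neq0$.

The pair $(F,1)$ is a solution in $\hat A_n$ of $bu-av=0$. By Step 2 and (A2), it is an $\hat A_n$-combination of solutions $(u_i,v_i)$ in $A_n$. The second entries combine to $1$, so some $v_i$ has a nonzero constant term. From $bu_i=av_i=bFv_i$ we get $u_i=Fv_i$. Writing $u_i=p(E)$ and $v_i=q(E)$ completes the proof. ∎

**Proof of Theorem 1.** For (3)⇒(2), take $\varphi=p/q$.

For (2)⇒(1), note that $\Pr(\mathbf V)-\Pr^0=O(\epsilon)$ uniformly in the hidden CPTs. The Taylor polynomial of $\varphi$ of degree $j-1$ is then the expectation of an estimator with bias $O(\epsilon^j)$.

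For (1)⇒(3), give each free variable $\kappa$ states and use the parameters $(h,\eta)$ of Section 5.2. Uniform hidden CPTs and the baseline are positive and satisfy the CSIs. The valid parameters therefore contain an open set around this point.

The marginal on $V_1,\dots,V_k$ involves only the CPTs of their ancestors. Substitute $\theta_{V_k}=\theta^0_{V_k}+\eta_k$ in it. Since $\theta^0_{V_k}$ ignores hidden parents, its contribution is exactly the term subtracted in (2). Thus $E_k$ satisfies the hypothesis of Lemma 2. By (2), $E$ and $\Pr(\mathbf V)$ are affine functions of each other, and $E=0$ corresponds to $\Pr^0$.

Let $S_j$ be the set of polynomials $\varphi$ of degree below $j$ such that every monomial of $F-\varphi(E)$ has degree at least $j$ in $\eta$. We claim that $S_j$ is nonempty.

Take an estimator with bias $O(\epsilon^j)$ and write its expectation as $\varphi(E)$. Evaluate the bias at $(h,s\eta)$ and let $s\to0$. The parts of $F-\varphi(E)$ of degree below $j$ in $\eta$ then vanish on an open set, and hence identically. Dropping the monomials of $\varphi$ of degree at least $j$ does not affect these parts. This proves the claim.

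Each $S_j$ is a finite-dimensional affine space, and truncation maps $S_i$ into $S_j$ for $i\ge j$. As $i$ grows, the images form a decreasing chain of nonempty affine spaces, which stabilizes at some $S_j'$. Truncation maps $S'_{j+1}$ onto $S'_j$, so we can choose compatible elements of all the $S_j'$. They define a formal power series $\varphi$ with $F=\varphi(E)$.

Lemma 2 now gives the identity in Definition 2, with $q(\Pr^0)\neq0$, for $\kappa$ states. By Lemma 1, it holds for all choices of states. ∎

### B.2 State Constraints

**Proof of Theorem 2.** If there is no hedge, the formula of IDENTIFY is smooth at every baseline. Suppose instead that $(\mathbf T,\mathbf S)$ is a hedge, and give each free variable at least two states.

Suppose some estimator has bias $O(\epsilon^{n+1})$ at $\Theta^0$. As in the previous proof, its expectation $\varphi$ is a polynomial such that $F-\varphi(\Pr(\mathbf V))$ has no monomial of degree at most $n$ in $\eta$. Let $\ell$ be the differential of $\varphi$ at $\Pr^0$.

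*Step 1: a linear identity.* Let $\mathbf R\subseteq\mathbf V$ be nonempty and connected. For $V\in\mathbf R$, let $g_V$ be a function of $V$ and its observed parents $\mathbf P_V$ that sums to zero over the states of $V$. Define
$$P'(\mathbf R,g)=\prod_{V\in\mathbf R}g_V\prod_{V\in\mathbf V\setminus\mathbf R}\theta^0_V,\qquad F'(\mathbf R,g)=\sum_{\mathbf v\supseteq\mathbf{xy}}\ \prod_{V\in\mathbf R}g_V\prod_{V\in\mathbf V\setminus(\mathbf R\cup\mathbf X)}\theta^0_V,$$
except that $F'=0$ if $\mathbf R$ meets $\mathbf X$. We claim that
$$F'(\mathbf R,g)=\ell\big(P'(\mathbf R,g)\big).\tag{5}$$

Name two states of each hidden variable *on* and *off*. Let it be on with probability $\delta$ if all its parents are on, and off in all other cases. Let $I_V$ indicate that all hidden parents of $V$ are on. For $\mathbf A\subseteq\mathbf R$, let $H(\mathbf A)$ be the hidden variables that reach $\mathbf A$ through hidden intermediate nodes. Then $\mathbb E\prod_{V\in\mathbf A}I_V=\delta^{|H(\mathbf A)|}$.

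Each $U\in H(\mathbf R)$ divides one unit of weight equally among the $V\in\mathbf R$ with $U\in H(\{V\})$. Let $w_V$ be the weight that $V$ receives. Substitute
$$\theta_V-\theta_V^0=s_V\,\delta^{-w_V}I_V\,g_V\quad(V\in\mathbf R),$$
and $\theta_V=\theta^0_V$ for the other observed variables. Here the $s_V$ are indeterminates. We are substituting into polynomials, so the CPTs need not be nonnegative.

In $\Pr(\mathbf V)$ and $F$, the coefficient of $\prod_{V\in\mathbf A}s_V$ is a constant times
$$\delta^{\,|H(\mathbf A)|-\sum_{V\in\mathbf A}w_V}.$$
The exponent is nonnegative. It is zero iff no variable of $\mathbf A$ is linked to $\mathbf R\setminus\mathbf A$, that is, iff $\mathbf A=\emptyset$ or $\mathbf A=\mathbf R$.

Write $s=\prod_{V\in\mathbf R}s_V$. As $\delta\to0$, the polynomials $\Pr(\mathbf V)$ and $F$ converge coefficientwise to $\Pr^0+sP'$ and $F^0+sF'$, where $F^0$ is the effect at the baseline. The coefficient of $s$ in $F-\varphi(\Pr(\mathbf V))$ is zero for every $\delta$, since $|\mathbf R|\le n$. Its limit is $F'-\ell(P')$, which proves (5).

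*Step 2: the hedge imitates a perturbation of $\mathbf T$.* Fix an instantiation $\mathbf t\supseteq\mathbf{xy}$ of $\mathbf V$. For each state $v$, let $\bar v$ be another state of the same variable. For $V\in\mathbf T$, let
$$g_V=\big([V=t_V]-[V=\bar t_V]\big)\,[\mathbf P_V\text{ agrees with }\mathbf t].$$

Let $\mathbf P=\bigcup_{V\in\mathbf S}\mathbf P_V$, which contains $\mathbf S\setminus\mathbf T$. Let $\mathbf u$ range over the instantiations of $\mathbf P$ that agree with $\mathbf t$ on the observed parents of $\mathbf T$. Put $g_V^{\mathbf u}=g_V$ for $V\in\mathbf T$. For $V\in\mathbf S\setminus\mathbf T$, put
$$g^{\mathbf u}_V=\theta^0_V(u_V\mid\mathbf u)\,\big([V=u_V]-[V=\bar u_V]\big)\,[\mathbf P_V\text{ agrees with }\mathbf u].$$
The product over $\mathbf S$ contains the factor $[\mathbf P=\mathbf u]$, which forces $V=u_V$ for all $V\in\mathbf S\setminus\mathbf T$. Hence $P'(\mathbf S,g^{\mathbf u})=[\mathbf P=\mathbf u]\,P'(\mathbf T,g)$, and
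$$P'(\mathbf T,g)=\sum_{\mathbf u}P'(\mathbf S,g^{\mathbf u}).$$

Since $\mathbf T$ is a c-component of $\mathbf D$, the larger connected set $\mathbf S$ is not contained in $\mathbf D$. It follows that $F'(\mathbf S,g^{\mathbf u})=0$. This holds by definition if $\mathbf S$ meets $\mathbf X$. Otherwise, sum out the variables outside $\mathbf D\cup\mathbf X$ in reverse topological order; the first one that belongs to $\mathbf S$ gives zero. By (5) and the linearity of $\ell$, we conclude that $F'(\mathbf T,g)=0$.

*Step 3: this fails at almost every baseline.* Summing out the variables outside $\mathbf D\cup\mathbf X$ gives
$$F'(\mathbf T,g)=\sum_{\mathbf d\supseteq\mathbf y}\ \prod_{V\in\mathbf T}g_V\prod_{V\in\mathbf D\setminus\mathbf T}\theta^0_V,$$
with $\mathbf X$ set to $\mathbf x$. This is a polynomial in $\Theta^0$. Evaluate it at the deterministic CPTs under which $V$ takes $t_V$ if its parents agree with $\mathbf t$, and takes $\bar t_V$ otherwise.

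In a nonzero summand, any variable of $\mathbf D$ that agrees with $\mathbf t$ has observed parents that agree with $\mathbf t$. The outcomes agree with $\mathbf t$, and hence so does all of $\mathbf D$. The value of the polynomial is therefore one, so it is nonzero at almost every baseline. This proves the claim about estimators.

Finally, if the effect were smoothly identifiable at one baseline, Theorem 1 would make it so at almost every baseline. At those baselines it would have estimators with bias $O(\epsilon^{n+1})$, a contradiction. ∎

### B.3 Correctness of the Algorithms

**Proof of Theorem 3.** A returned pair $p,q$ is a rational formula by Lemma 1, and $q(\Pr^0)=1$. Hence the effect is smoothly identifiable at $\Theta^0$.

The second test applies exactly when the set $S_j$ in the proof of Theorem 1 is empty. In that case no estimator has bias $O(\epsilon^j)$, so the effect is not smoothly identifiable at $\Theta^0$. If this test never applies, all $S_j$ are nonempty. The proof of Theorem 1 then provides $p,q$ of some finite degree, and the first test finds such a pair. ∎

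**Proof of Theorem 4.** Regard $\Pr(\mathbf V)$ and $F$ as polynomials in the coordinates $z$. By Lemma 1, finite identifiability means that $F$ is algebraic over the field generated by the entries of $\Pr(\mathbf V)$. By the Jacobian criterion, this holds iff appending the gradient of $F$ leaves the generic rank equal to $r$. All generic ranks can be computed at a random integer point with polynomially many bits, with the stated error probability [Schwartz, 1980].

Suppose the rank increases. Choose a point of the open set in Lemma 1 at which both ranks are maximal. By the constant rank theorem, there is a curve through this point along which $\Pr(\mathbf V)$ is constant and $F$ is not. The effect is therefore unidentifiable. It has no rational formula, since such a formula would make it finitely identifiable.

Suppose the rank does not increase and $r=\sum_kr_k$. The entries of $\Pr(V_1,\dots,V_k)$ involve no later block. They are affine in block $k$, because each product in their expansion has at most one coordinate that concerns $V_k$. Choose $r_k$ of these entries and $r_k$ coordinates of block $k$ whose coefficient matrix is nonsingular at the random point.

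Let $u$ collect the chosen entries for all $k$, and let $z'$ be the coordinates that were never chosen. Solving the $n$ linear systems in order expresses $z$, and hence $F$, as a rational function of $(u,z')$. In particular, the $r$ differentials of $u$ are generically independent, so they span those of $\Pr(\mathbf V)$. The differential of $F$ lies in this span, so the rational function does not depend on $z'$.

We can therefore fix $z'$ at its value in the random point, which keeps all determinants nonzero as functions of $u$. The resulting circuit solves $n$ linear systems and evaluates $F$, so it has polynomial size. ∎

### B.4 Separation Results

**Proposition 1.** *In the example of Section 2, formula (1) holds whenever $\Pr(\mathbf V)$ is positive and its denominator is nonzero, but $\Pr_x(y)$ is unidentifiable.*

*Proof.* Code $A$ and $B$ by $0,1$ and let $\theta=\theta_Y(y\mid x,U_2,U_3)$. When $A\ne B$, the CSIs give $\Pr(y|c,a,b,x)=\mathbb E(\theta\mid c,a,b)$. Since $(A,C)$ is independent of $(U_2,U_3)$,
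$$f(c)=\mathbb E\big((A-B)\,\theta\mid c\big)=\Pr(a_1|c)\Pr\nolimits_x(y)-\mathbb E(B\theta).$$
The last term does not depend on $c$, which gives (1).

Now let $C,U_1,U_2,U_3$ be uniform bits, with $A=U_1$ and $B=U_1\oplus U_2$. Let $X=U_3$ if $A=B$, and let $X$ be a fair coin otherwise. In the first model, $Y$ is a fair coin. In the second, $Y$ is a fair coin except that $Y=1$ when $U_2=0$ and $X\ne U_3$. This event never occurs without intervention, so both models induce the uniform distribution. The values of $\Pr_x(Y=1)$ are $1/2$ and $5/8$. ∎

**Proposition 2.** *In the first graph of Section 4, $\Pr_{\mathbf x}(y_1,\dots,y_4)$ is unidentifiable wrt $\langle G,\mathbf V\rangle$ but is identifiable when $U$ is binary.*

*Proof.* The pair $(\mathbf Y,\mathbf V)$ is a hedge, which gives the first claim.

The effect on any three outcomes is identifiable by (A3). By symmetry, consider $Y_1,Y_2,Y_3$. From $\mathbf V$, delete in order
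$$Y_4,\ X_4,\ Z_3,\ X_3,\ Z_2,\ X_2,\ Z_1,\ X_1,\ Z_4.$$
When it is deleted, each variable either has no remaining child or is a c-component by itself. What remains is $Q[Y_1,Y_2,Y_3]$.

Under the intervention, the outcomes are independent given $U$. Code $U$ by $0,1$, and let $\xi=U-\mathbb EU$ and $\mu_k=\mathbb E\xi^k$. The centered indicator of $y_i$ has conditional mean $\lambda_i\xi$ for some $\lambda_i$. The central moment of the indicators with indices in $S$ is thus $m_S=\mu_{|S|}\prod_{i\in S}\lambda_i$.

If $m_{12}=0$, then $m_{1234}=0$. Otherwise $\mu_2>0$, and $\xi^2=\mu_2+(\mu_3/\mu_2)\xi$ because $\xi$ has two values. This gives $\mu_4=\mu_2^2+\mu_3^2/\mu_2$, and hence
$$m_{1234}=m_{12}m_{34}+m_{123}m_{124}/m_{12}.$$
In both cases $m_{1234}$ is determined by the effects on three outcomes. Together with them, it determines the effect on all four. ∎

**Proposition 3.** *In the second graph of Section 4, $\Pr_{\mathbf x}(y_1,y_2)$ is unidentifiable wrt $\langle G,\mathbf V\rangle$. When $A,Z,H$ are binary, it has a rational formula that is defined in every model with positive $\Pr(\mathbf V)$.*

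*Proof.* The sets $\{T,Y_2\}\subset\{T,Y_2,A,B,X_1,X_2\}$ form a hedge, which gives the first claim.

Let $\Delta=\Pr(y_1|z_1)-\Pr(y_1|z_0)$. Since $U_5$ is independent of $(T,Z,Y_2)$ under the intervention,
$$\Pr\nolimits_{\mathbf x}(y_1,y_2)=\Pr(y_1|z_0)\Pr\nolimits_{\mathbf x}(y_2)+\sum_t\Pr(z_1|t)\,\Delta\Pr\nolimits_{\mathbf x}(t,y_2).$$
The effect $\Pr_{\mathbf x}(y_2)$ is identifiable by (A3): once $Z$ and then $T$ are deleted, $Y_2$ is a c-component. It remains to compute the product $\Delta\Pr_{\mathbf x}(t,y_2)$.

For $a\in\{0,1\}$, let $\bar a=1-a$ and define
$$\pi_a=\Pr(x_1|a,z_0),\qquad\beta_a=\frac{\Pr(x_1|a,z_1)}{\pi_a}-1,\qquad\sigma_a=\Pr(y_1|x_1,a,z_0)-\Pr(y_1|z_0).$$
For a state $y$ of $Y_1$, define the weights
$$\omega(a,y,z_0)=\frac{\Delta+\sigma_{\bar a}+\beta_{\bar a}\big([y=y_1]-\Pr(y_1|z_0)\big)}{\pi_a},\qquad\omega(a,y,z_1)=-\frac{\sigma_{\bar a}}{\pi_a}.$$
We claim that
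$$\Delta\Pr\nolimits_{\mathbf x}(t,y_2)=\sum_{a,b,y,z}\omega(a,y,z)\,\frac{\Pr(t,a,b,z,x_1,x_2,y,y_2)}{\Pr(z|t)\Pr(x_2|b)}.\tag{6}$$

Code $H$ by $0,1$. Let $\xi=H-\mathbb E(H|z_0)$, $\mu=\mathbb E(\xi|z_1)$ and $\nu=\mathbb E(\xi^2|z_0)$. Since $H$ is binary and independent of $A$ given $Z$, we can write
$$\theta_{X_1}(x_1|a,H)=\pi_a(1+\lambda_a\xi),\qquad\theta_{Y_1}(y_1|H)=\Pr(y_1|z_0)+\rho\,\xi.$$
Then $\Delta=\rho\mu$, $\beta_a=\lambda_a\mu$ and $\sigma_a=\rho\lambda_a\nu$. Substituting, the quantity $\theta_{X_1}(x_1|a,H)\sum_y\omega(a,y,z)\,\theta_{Y_1}(y|H)$ equals
$$\begin{cases}\Delta(1+\lambda_0\xi)(1+\lambda_1\xi)+\sigma_{\bar a}+\rho\nu\lambda_0\lambda_1\xi&\text{if }z=z_0,\\[2pt]-\sigma_{\bar a}-\rho\nu\lambda_0\lambda_1\xi&\text{if }z=z_1.\end{cases}$$
Average each case over $H$ given $(z,U_5)$ and add the two results. The terms $\sigma_{\bar a}$ cancel, leaving a function $\Gamma(U_5)$ that does not depend on $a$. Its mean is
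$$\mathbb E\Gamma=\Delta(1+\lambda_0\lambda_1\nu)-\rho\nu\lambda_0\lambda_1\mu=\Delta.$$

The right side of (6) is therefore
$$\sum_{a,b}\frac{\mathbb E\big(\theta_T\,\theta_{Y_2}\,\theta_A\,\theta_B\,\theta_{X_2}\,\Gamma\big)}{\Pr(x_2|b)},$$
where the expectation is over $U_1,\dots,U_5$. Summing over $a$ removes $\theta_A$. Then $U_4$ occurs only in $\theta_{X_2}$, whose mean is $\Pr(x_2|b)$. Summing over $b$ removes $\theta_B$, after which $U_5$ occurs only in $\Gamma$. What remains is $\mathbb E(\theta_T\theta_{Y_2})\,\mathbb E\Gamma=\Delta\Pr_{\mathbf x}(t,y_2)$, which proves (6). All denominators used are positive probabilities. ∎
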